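# Transductive Regression over Unbounded Convex Classes: A Trimmed Local Entropy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of noisy transductive regression over an arbitrary convex class, on every fixed full sample and for all training and test sizes. The class contains the regression function and obeys no envelope, moment or Bernstein condition. The noise is i.i.d. with known law and scale $\sigma$. The error is the expected squared test error, capped at $\sigma^2$ at each point, since the uncapped error can be infinite for every learner.

The answer is the Trimmed Local Entropy (TLE): discard a fixed set of sample points, pay for its proportion, and balance radius against local entropy on the rest. TLE bounds the risk whenever the noise has a bounded half moment. It is sharp up to constants when the noise density has polynomial tails, and up to a logarithm for Gaussian noise. Its Euclidean version is sharp up to constants for Gaussian noise and unit balls of type 2. For kernel balls this gives a spectral formula valid for every Gram matrix and every noise level. The general learner comes from a minimax theorem and is not claimed to be efficient.

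## 1 Introduction

In transductive regression, the labels of $m$ uniformly chosen points of a fixed sample are used to predict the other $u$ points. Local complexities give fast rates for bounded losses (Tolstikhin et al., 2014; Yang, 2026). Anonymous (2026) extends them to unbounded losses through Unbounded Transductive Local Complexity (UTLC), and proves minimax optimality for noisy Transductive Kernel Learning (TKL). That result needs a bounded kernel and two-sided polynomial eigenvalue decay. Its upper bound is for random inputs, and its fixed-input lower bound is a worst case over samples. We ask what the best possible error is for a given unbounded class on a given sample.

Local entropy answers such questions in the Gaussian sequence model and for uniformly bounded classes (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999; Neykov, 2023; Prasadan & Neykov, 2025). Under random sampling, results for unbounded classes use further structure:

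- norm equivalence (Mendelson, 2017; Bartl & Mendelson, 2025);
- a linear class and a bounded regression function (Mourtada et al., 2021);
- an ellipsoid, with the answer expressed as an expectation over the design (Pathak et al., 2024).

These works use the uncapped loss, and several allow unknown noise or misspecification, so our results do not subsume them. The capped loss appears as Hellinger loss in Birgé (2004) and Baraud et al. (2017), whose upper bounds use metric or VC-type dimensions. We know of no earlier two-sided bound for all convex classes.

**Contribution.** We give such a bound, with a complexity that depends only on the values of the class on the full sample. The main tool is a self-similar prior, which convexity keeps inside the class. It converts uncertainty of any amplitude into uncertainty at the noise scale. Where UTLC rescales functions, our lower bound rescales sample points.

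Several ideas are borrowed. Multiscale superpositions appear in Do Ba et al. (2010) and Wu et al. (2015). Lemma C.1 adapts the factorization arguments of Nikishin (1970) and Maurey (1974). Lemma A.1(2) is the covering argument of Ruzsa (1999). The weights in Lemma C.3 are modeled on Barthe (1998) and Forster (2002), and the differentiation of information follows Guo et al. (2005).

## 2 Notation

Let $m,u\ge1$ and $n=m+u$. A function is identified with its vector of values on $[n]$, and products of vectors are coordinatewise. We write $P_A$ for the average over $A\subseteq[n]$, $P_n=P_{[n]}$, and $1_J$ for an indicator vector. The constants $c,C>0$ are universal unless they carry subscripts. For $\alpha\in\{1/2,2\}$, put

$$\ell(t)=\min\{t^2,1\},\qquad \psi_\alpha(t)=\min\{t^2,|t|^\alpha\},\qquad \rho_\alpha(h)=\sqrt{P_n\psi_\alpha(h)}.$$

Since $\sqrt{\psi_\alpha}$ is subadditive, $\rho_\alpha$ satisfies the triangle inequality. It does not increase when coordinates are shrunk, and

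$$a^{1/4}\rho_\alpha(h)\le\rho_\alpha(ah)\le a\rho_\alpha(h)\qquad(a\ge1).\tag{2.1}$$

**Definition 2.1 (Trimmed Local Entropy).** Let $H_\alpha(A,\epsilon)$ be the supremum of $\log|\mathcal P|$ over finite $\mathcal P\subseteq A$ whose distinct elements satisfy $\epsilon<\rho_\alpha(f-f')\le32\epsilon$. The TLE of $\mathcal F\subseteq\mathbb R^n$ at scale $\sigma$ is

$$r_\alpha(\mathcal F,m)=\inf_{J\subseteq[n],\ \epsilon>0}\left\{\frac{|J^c|}{n}+\epsilon^2+\frac{H_\alpha(1_J\mathcal F/\sigma,\epsilon)}{m}\right\}.$$

## 3 Problem Setup and Summary of Main Results

### 3.1 Problem Setup

Let $\mathcal F\subseteq\mathbb R^n$ be nonempty and convex. The training set $\mathcal M$ is a uniform $m$-subset of $[n]$, and $\mathcal U$ is its complement. The learner sees $\mathcal M$ and $y_i=f_i+\sigma\xi_i$ for $i\in\mathcal M$. Here $f\in\mathcal F$, and the $\xi_i$ are i.i.d. with law $\nu$, independent of the split. The learner knows $\mathcal F,\sigma,\nu$ and may randomize. The capped minimax risk is

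$$\mathcal R_m^\nu(\mathcal F)=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E\,P_{\mathcal U}\,\ell\big((\widehat f-f)/\sigma\big).$$

Some cap is needed, because the uncapped risk is infinite already for $\mathcal F=\mathbb R\times\{0\}^{n-1}$.

We call $\nu$ *admissible* if $\mathbb E|\xi|^{1/2}\le2$. An admissible law has *polynomial tails* with constant $L$ if it has a positive $C^1$ density $q$ with

$$(1+|z|)\,|q'(z)|\le Lq(z)\qquad(z\in\mathbb R).\tag{3.1}$$

Student laws with at least one degree of freedom are examples. The superscripts $\mathrm G$ and $0$ denote standard Gaussian noise and zero noise.

A symmetric convex $\mathcal F$ with gauge $\|\cdot\|_{\mathcal F}$ has *type 2* with constant $\tau\ge1$ if $\mathbb E\|\sum_{j\le k}\varepsilon_jf_j\|_{\mathcal F}^2\le\tau^2k$ for all $k$ and all $f_j\in\mathcal F$, where the $\varepsilon_j$ are independent uniform signs. Linear images inherit this property, and ellipsoids have $\tau=1$.

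### 3.2 Summary of Main Results

| Class | Noise | Result | Theorem |
|---|---|---|---|
| Convex | Admissible | $\mathcal R\lesssim\min\{r_{1/2},r_2\}$ | 4.1 |
| Convex | Polynomial tails | $\mathcal R\asymp_L r_{1/2}$ | 4.1, 4.2 |
| Convex | Gaussian | $\mathcal R\lesssim r_{1/2}\lesssim\mathcal R\log(e/\mathcal R)$ | 4.1, 4.2 |
| Type 2 | Gaussian | $\mathcal R\asymp_\tau r_2$ | 4.1, 4.2 |
| Convex | None, with $k\le m$ labels | $r_{1/2}\lesssim\mathcal R_k^0+k/m$ | 4.3 |
| Kernel ball | Gaussian | Trimmed spectral formula | 4.4 |

Table 1: Bounds on the capped risk. Each holds for every full sample and all $m,u\ge1$.

## 4 Main Results

### 4.1 The TLE Upper Bound

**Theorem 4.1 (TLE Inequality).** For every convex $\mathcal F$, admissible $\nu$ and $\alpha\in\{1/2,2\}$,

$$\mathcal R_m^\nu(\mathcal F)\le C\,r_\alpha(\mathcal F,m).$$

**Recovery of the classical rate.** Taking $J=[n]$ and $\alpha=2$ gives the usual Euclidean local-entropy rate. In capped loss, that rate is therefore attainable over every convex class, with no envelope.

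**Proof roadmap for Theorem 4.1.**

(1) Turn a hard prior into a self-similar one. Its Bayes risk forces a gain in mutual information when the noise shrinks by a constant factor.

(2) Cover the class by translates of a small copy of itself. The logarithm of their number, together with the covering error, limits that gain.

### 4.2 Matching Lower Bounds

**Theorem 4.2 (TLE Is Necessary).** Let $\mathcal F$ be convex.

(1) If $\nu$ has polynomial tails with constant $L$, then $r_{1/2}(\mathcal F,m)\le C_L\mathcal R_m^\nu(\mathcal F)$.

(2) With $R=\mathcal R_m^{\mathrm G}(\mathcal F)$, we have $r_{1/2}(\mathcal F,m)\le CR\log(e/R)$, read as $0$ when $R=0$.

(3) If $\mathcal F$ has type 2 with constant $\tau$, then $r_2(\mathcal F,m)\le C_\tau\mathcal R_m^{\mathrm G}(\mathcal F)$.

Both departures from the classical complexity are needed. Take $\sigma=1$ and $n\gg m$.

- *Trimming.* The class $\mathbb R^m\times\{0\}^{n-m}$ has risk at most $m/n$, while its untrimmed complexity is of order one.
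- *The metric.* The $\ell_1$ ball of radius $\sqrt{n/m}$ has risk at most $(nm)^{-1/2}$, by predicting zero. Multiples of its vertices show that $r_2\gtrsim1/m$.

**Proof roadmap for Theorem 4.2.**

(1) Show that the risk controls the information carried by the leading terms of a self-similar prior.

(2) Shrinking coordinates cannot increase this information. Hence every coordinatewise contraction of $\mathcal F/2$ is learnable.

(3) Learnability bounds the local entropy of each contraction outside a small set. A penalized choice of weights then produces a single trimming set.

### 4.3 Exact Labels

The next bound applies when the noise is far below the cap, or absent.

**Theorem 4.3 (Exact Labels).** For every convex $\mathcal F$, every cap scale $\sigma$, and $1\le k\le m\le n-1$,

$$r_{1/2}(\mathcal F,m)\le C\big(\mathcal R_k^0(\mathcal F)+k/m\big).$$

Suppose that $k$ exact labels give capped risk $\delta$, and that $\lceil k/\delta\rceil<n$. By Theorem 4.1, $\lceil k/\delta\rceil$ labels with any admissible noise then give risk $C\delta$. The overhead does not depend on the range or dimension of the class.

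### 4.4 Noisy Transductive Kernel Learning

Let $\mathbf K$ be any positive semidefinite Gram matrix, and let $\mathcal F$ be the RKHS ball of radius $\mu_0$. Write $\lambda_j(\mathbf K_J/n)$ for the decreasing eigenvalues of a normalized principal submatrix, padded with zeros. Put

$$s(\mathbf K)=\min_{J\subseteq[n],\ 0\le Q\le n}\left\{\frac{|J^c|}{n}+\frac Qm+\frac{\mu_0^2}{\sigma^2}\lambda_{Q+1}(\mathbf K_J/n)\right\}.$$

**Theorem 4.4 (Every Gram Matrix).** For all $\mathbf K$ and $\mu_0,\sigma>0$,

$$c\,s(\mathbf K)\le\mathcal R_m^{\mathrm G}(\mathcal F)\le6\,s(\mathbf K).$$

The upper bound is attained by a linear learner that flags some test points without looking at labels. For any independent centered $\xi_i$ of variance at most one, it satisfies

$$\sup_{f\in\mathcal F}\mathbb E\,P_{\mathcal U}\Big[1_{\rm flagged}+1_{\rm unflagged}\,(\widehat f-f)^2/\sigma^2\Big]\le6\,s(\mathbf K).\tag{4.1}$$

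**Bounded-kernel special case.** Suppose $\mathbf K_{ii}\le K_{\max}$. By Weyl's inequality, trimming changes $s(\mathbf K)$ by a factor of at most $1+K_{\max}\mu_0^2/\sigma^2$. Clipping the predictions shows that the cap also costs only a factor of this order. For fixed $K_{\max},\mu_0,\sigma$, the rate $m^{-2\beta/(2\beta+1)}$ of Anonymous (2026, Theorems 4.4 and D.5) is thus minimax in expectation on *each* sample with $\lambda_j(\mathbf K/n)\asymp j^{-2\beta}$.

## 5 Conclusion

TLE determines the capped minimax risk of every convex class on every sample under known noise with polynomial tails. Its Euclidean version does so for type 2 classes under Gaussian noise. We have not removed the logarithm for general classes under Gaussian noise. Deviation bounds, and unknown noise laws beyond the kernel case, are not treated.

## AI Use Statement

This paper, including its proofs, was written by an AI system.

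## References

Anonymous. Transductive learning over unbounded losses: An unbounded transductive local complexity approach. Submitted to ICLR 2027, 2026.

Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

D. Bartl, S. Mendelson. Do we really need the Rademacher complexities? arXiv:2502.15118, 2025.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

L. Birgé. Model selection for Gaussian regression with random design. *Bernoulli*, 2004.

K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

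J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.

D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.

S. Mendelson. "Local" vs. "global" parameters: Breaking the Gaussian complexity barrier. *Ann. Statist.*, 2017.

J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.

E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys*, 1970.

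R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.

A. Prasadan, M. Neykov. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. *Electron. J. Stat.*, 2025.

I. Ruzsa. An analog of Freiman's theorem in groups. *Astérisque* 258, 1999.

I. Tolstikhin, G. Blanchard, M. Kloft. Localized complexities for transductive learning. *COLT*, 2014.

Y. Wu, S. Shamai, S. Verdú. Information dimension and the degrees of freedom of the interference channel. *IEEE Trans. Inf. Theory*, 2015.

Yingzhen Yang. Even sharper bounds for transductive learning and its applications. *NeurIPS*, 2026. arXiv:2609.28459.

Yuhong Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

**Guide to the appendix.** Section A collects tools. Section B proves Theorem 4.1, Section C proves Theorems 4.2 and 4.3, and Section D proves Theorem 4.4. After rescaling and translating, we assume $\sigma=1$ and $0\in\mathcal F$.

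## A Mathematical Tools

### A.1 Bayes risk and information

Let $\mathbf i$ be uniform in $\mathcal U$. Then $S=\mathcal M\cup\{\mathbf i\}$ is a uniform $(m+1)$-subset, and $\mathbf i$ is uniform in $S$. For a bounded random vector $X$ and independent noise $\eta$, both independent of the split, define

$$b(X;\eta)=\inf_{\widehat X}\mathbb E\,\ell(\widehat X_{\mathbf i}-X_{\mathbf i}),\qquad \mathcal I(X;\eta)=\mathbb E_S\,I\big(X;(X+\eta)_S\big).$$

The infimum is over predictors based on $\mathcal M$ and $(X+\eta)_{\mathcal M}$, and $I$ is mutual information. A *replica* of $X$ given some data is a conditionally independent draw from the posterior.

We use the following form of the minimax theorem (Fan, 1953). Let a function on the product of a compact convex set and a convex set be affine in each argument and continuous in the first. Then its min–sup equals its sup–min.

In particular, if the noise has a density, the minimax risk over a set is the supremum of $b$ over finitely supported priors on that set. To see this, adjoin the prediction $\infty$ with loss one, which never helps. Randomized learners then form a weak-* compact convex set on which each risk is affine and continuous.

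The $\chi^2$ divergence between standard Cauchy laws shifted by $t$ is $t^2/2$. Their Kullback–Leibler divergence is therefore at most $\log(1+t^2/2)\le2\psi_{1/2}(t)$. For Gaussian laws it is $t^2/2$. Hence, for any fixed $z$,

$$\mathcal I(X;\eta)\le2(m+1)\,\mathbb E\rho_\alpha(X-z)^2.\tag{A.1}$$

This holds for either $\alpha$ when $\eta$ has an independent summand with i.i.d. standard Cauchy coordinates. It holds for $\alpha=2$ when $\eta$ is standard Gaussian.

### A.2 Local entropy and self-covering

Fix $\alpha$ and drop it from the notation. Put $B(\epsilon)=\{\rho\le\epsilon\}$. Let $\Phi_\epsilon(A)$ be the logarithm of the largest size of an $\epsilon$-separated subset of $A$, meaning one with all distances greater than $\epsilon$.

**Lemma A.1.** Let $A$ be bounded and convex, let $G=A-A$, and let $a\ge2$ be a power of two.

(1) $\Phi_\epsilon(A/16)-\Phi_\epsilon(A/(16a))\le\log_2(16a)\,H(A,\epsilon)$.

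(2) There is a set $\mathcal N$ with $\log|\mathcal N|\le2[\Phi_\epsilon(A)-\Phi_\epsilon(A/a)]$ and $G\subseteq\mathcal N+(4/a)G+B(4\epsilon)$.

(3) If $G\subseteq\mathcal N+2^{-32}G+B(\epsilon)$, then $H(A,6\epsilon)\le\log|\mathcal N|$.

*Proof.* **Step 1: Repeated splitting.** Put $B=B(\epsilon)$. By (2.1), $B+B\subseteq16B$ and $32B\subseteq B(32\epsilon)$. Suppose a subset of $A$ has all its differences in $32tB$, with $t\ge1$. Shrink it by $1/t$ toward one of its points. The image lies in $A$, so a maximal $\epsilon$-separated subset of it has at most $e^{H(A,\epsilon)}$ points. The original subset thus splits into at most that many parts with differences in $16tB$.

A maximal separated subset of $A/(16a)$ divides $A$ into cells with differences in $256aB$. After $\log_2(16a)$ rounds of splitting, the differences lie in $16B$. Each part then accounts for at most one point of a separated subset of $A/16$. This proves (1).

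**Step 2: Covering.** Choose $\mathcal P\subseteq A$ so that $\mathcal P/a$ is a largest separated subset of $A/a$. Let $\mathcal Q\subseteq A$ satisfy $\rho((f-f')/2+g/a)>\epsilon$ for all distinct $f,f'\in\mathcal Q$ and all $g\in G$. The $|\mathcal Q||\mathcal P|$ points of $\mathcal Q/2+\mathcal P/a$ are separated and lie in a translate of $A$. Hence $\log|\mathcal Q|\le\Phi_\epsilon(A)-\Phi_\epsilon(A/a)$.

For maximal $\mathcal Q$ we have $A\subseteq\mathcal Q+(2/a)G+B(2\epsilon)$. Taking $\mathcal N=\mathcal Q-\mathcal Q$ proves (2).

**Step 3: Back to local entropy.** Let $\delta=2^{-32}$. The hypothesis of (3) gives $\Phi_{3\epsilon}(G)\le\log|\mathcal N|+\Phi_\epsilon(\delta G)$. Let $\mathcal Q\subseteq G$ have distances in $(6\epsilon,192\epsilon]$, and let $\delta\mathcal P$ be a largest $\epsilon$-separated subset of $\delta G$.

Distances in $\mathcal P/2$ exceed $2^{31/4}\epsilon>195\epsilon$. So $(\mathcal Q+\mathcal P)/2\subseteq G$ has $|\mathcal Q||\mathcal P|$ points and is $3\epsilon$-separated. Therefore $|\mathcal Q|\le|\mathcal N|$. Since $G$ contains a translate of $A$, (3) follows. □

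## B Proof of Theorem 4.1

### B.1 Self-similar priors

**Lemma B.1.** There are universal constants $c>0$ and $\Lambda=2^\kappa$, with $\kappa\in\mathbb N$, such that the following holds. Let $h$ be a finitely supported random vector. Let $\eta$ have independent coordinates, each with an independent standard Cauchy summand and with $\mathbb E|\eta_i|^{1/2}\le5$. From independent copies, form

$$\Theta=\sum_{j\ge0}2^{-j}h^{(j)},\qquad N=\sum_{j\ge0}2^{-j}\eta^{(j)}.$$

Then every independent bounded $Z$ satisfies

$$\mathcal I(Z+\Theta;N)-\mathcal I(Z+\Theta;\Lambda N)\ge c(m+1)\,b(h;\eta).$$

*Proof.* **Step 1: Two points.** We have $\mathbb E|N_i|^{1/2}\le18$, so $|N_i|\le36^2$ with probability at least $1/2$. For $0<t\le1$, some half-open interval of length $t$ therefore has $N_i$-probability at least $c_1t$. Comparing distribution functions, $N_i$ and $N_i+t$ are at total variation distance at least $c_1t$.

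Let $V$ be uniform on two points at distance $t$. Pinsker's inequality gives $I(V;V+N_i)\ge c_1^2t^2/2$. The Cauchy summand gives $I(V;V+\Lambda N_i)\le t^2/(2\Lambda^2)$. Fix $\Lambda\ge2/c_1$. The difference is then at least $c_1^2t^2/4$.

**Step 2: One coordinate at a time.** The vector $\Lambda N$ has the law of $N+N'$, where $N'=\sum_{j=1}^\kappa2^j\eta^{(-j)}$ uses further copies. Fix $S$, and put $X=Z+\Theta$, $Y=(X+N)_S$ and $\widetilde Y=Y+N'_S$. Telescoping gives

$$I(X;Y)-I(X;\widetilde Y)=\sum_{i\in S}I(X_i;Y_i\mid\widetilde Y_i,W_i),\qquad W_i=(Y_{<i},\widetilde Y_{>i}).$$

Suppose $W$ determines $W_i$, and $(X_i,W)$ is independent of $(N_i,N_i')$. The $i$th term equals $I(X_i,W;Y_i\mid\widetilde Y_i,W_i)$. By the chain rule it is at least

$$I(X_i;Y_i\mid\widetilde Y_i,W)=I(X_i;Y_i\mid W)-I(X_i;\widetilde Y_i\mid W).\tag{B.1}$$

**Step 3: Choose the side information.** Let $\bar h^{(j)}$ be a replica of $h^{(j)}$ given $O_j=(h^{(j)}+\eta^{(j)})_{S\setminus i}$. Put $\Delta_j=2^{-j}|h_i^{(j)}-\bar h_i^{(j)}|$, which tends to zero. Let $j^*$ be the first index maximizing $\Delta_j$ subject to $\Delta_j\le1$.

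Let $W$ reveal $Z$, $N'_{S\setminus i}$, all $O_j$, the index $j^*$, all $h^{(j)}$ with $j\ne j^*$, and the unordered pair $\{h^{(j^*)},\bar h^{(j^*)}\}$. Swapping a vector with its replica preserves the joint law and every $\Delta_j$. Given $W$, the variable $X_i$ is thus uniform on two points at distance $\Delta_{j^*}$. By Step 1, (B.1) is at least $c_1^2\,\mathbb E\Delta_{j^*}^2/4$.

**Step 4: Every amplitude contributes.** Put $p=\Pr(\Delta_0>1)$. The events $\{1/2<\Delta_j\le1\}$, for $j\ge1$, are independent. Their probabilities are $\Pr(2^{j-1}<\Delta_0\le2^j)$, which sum to $p$. One of them occurs with probability at least $1-e^{-p}\ge p/2$. Consequently

$$\mathbb E\Delta_{j^*}^2\ge\max\big\{\mathbb E\Delta_0^21_{\{\Delta_0\le1\}},\,p/8\big\}\ge\mathbb E\ell(\Delta_0)/9.$$

Sum over $i$ and average over $S$. A replica is a predictor, so its risk is at least $b(h;\eta)$. □

### B.2 The upper bound

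*Proof of Theorem 4.1.* **Step 1: Reduction.** Fix $J$ and $\epsilon$. Test points outside $J$ cost at most $|J^c|/n$. The learner replaces labels outside $J$ by fresh noise and adds standard Cauchy noise to every label. It now faces the class $1_J\mathcal F$, with noise $\eta$ as in Lemma B.1.

By the minimax theorem, it suffices to bound $b(h;\eta)$ for finitely supported $h\in1_J\mathcal F$. Let $A$ be the convex hull of $0$ and the support, and put $G=A-A$. Let $\phi(t)$ be the supremum of $\mathcal I(X;N)$ over random $X\in tG$. It is finite by (A.1).

**Step 2: Risk forces an information gain.** For independent $Z\in G$, we have $Z+\Theta\in3G$. Conditioning on $\Theta$ gives $\mathcal I(Z+\Theta;\Lambda N)\ge\mathcal I(Z/\Lambda;N)$. Lemma B.1 and a supremum over $Z$ yield

$$c(m+1)\,b(h;\eta)\le\phi(3)-\phi(1/\Lambda).\tag{B.2}$$

**Step 3: Entropy limits the gain.** Apply Lemma A.1(1) to $A$, and Lemma A.1(2) to $A/16$, with $a=32\Lambda$. Multiplying the resulting inclusion by $48$ gives

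$$3G\subseteq\mathcal N+G/(2\Lambda)+B(192\epsilon),\qquad\log|\mathcal N|\le CH(1_J\mathcal F,\epsilon).$$

These sets are compact, so any $X\in3G$ has a corresponding measurable decomposition $X=X^1+X^2+X^3$. Write $N=\eta^{(0)}+N''/2$, where $N''$ has the law of $N$ and is independent of $\eta^{(0)}$. Then $X+N$ is a function of $X^1$, $X^2+N''/2$ and $X^3+\eta^{(0)}$. These are independent given $X$, so

$$\mathcal I(X;N)\le\log|\mathcal N|+\mathcal I(2X^2;N)+\mathcal I(X^3;\eta)\le\log|\mathcal N|+\phi(1/\Lambda)+C(m+1)\epsilon^2.$$

With (B.2), this gives $b(h;\eta)\le C(\epsilon^2+H(1_J\mathcal F,\epsilon)/m)$. □

## C Proofs of Theorems 4.2 and 4.3

### C.1 From learnability to one trimming set

We treat two cases together, using auxiliary i.i.d. noise $\zeta$.

- **Case I:** $\alpha=1/2$ and $\zeta$ is standard Cauchy.
- **Case II:** $\alpha=2$, $\zeta$ is standard Gaussian, and the classes have type 2 with constant $\tau$. Constants may then depend on $\tau$.

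**Lemma C.1.** Let $A\ni0$ be convex, let $X\in A$ be bounded, and let $W$ be side information, with $(X,W)$ independent of the noise and the split. For a training set $M$ and $i\notin M$, let $\bar X$ be a replica given $(W,(X+\zeta)_M)$. Put $v(M,i)=\mathbb E\psi_\alpha(X_i-\bar X_i)$. Then

$$\mathbb E\min\{1,v(\mathcal M,\mathbf i)\}\le C_1\mathcal R_m^\zeta(A).$$

*Proof.* **Step 1: Superposition.** Take $k$ independent copies of the experiment on a common training set. For coefficients $a_j$, put $\Sigma=\sum_ja_jX^{(j)}$ and $\bar\Sigma=\sum_ja_j\bar X^{(j)}$. Give an arbitrary learner the labels $\sum_ja_j(X^{(j)}+\zeta^{(j)})_M$, adding noise to bring the scale up to one. Its output $\widehat\Sigma$ has the same joint law with $\Sigma$ as with $\bar\Sigma$. For fixed $(M,i)$, we have $\Sigma_i-\bar\Sigma_i=\sum_ja_j\Delta_j$, where the $\Delta_j$ are i.i.d., symmetric and bounded.

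**Step 2: Case I.** Take $a_j=1/(2j^2)$ and $k^2\ge2\sup\|X\|_\infty$. The coefficients sum to less than one, so $\Sigma\in A$. Hence $\mathbb E\ell(\Sigma_{\mathbf i}-\bar\Sigma_{\mathbf i})\le4\mathcal R_m^\zeta(A)$. Flipping the sign of the largest summand shows that

$$\mathbb E\ell\Big(\sum_ja_j\Delta_j\Big)\ge\tfrac12\mathbb E\ell\big(\max_j|a_j\Delta_j|\big)\ge\tfrac18\max\Big\{\mathbb E\ell(\Delta_1),\ 1-e^{-\mathbb E\lfloor|\Delta_1|^{1/2}\rfloor}\Big\}.$$

The last step uses $\sum_j\Pr(|\Delta_j|\ge j^2)=\mathbb E\lfloor|\Delta_1|^{1/2}\rfloor$. Since $\psi_{1/2}(t)\le\ell(t)+\lfloor|t|^{1/2}\rfloor$, the right side is at least $c\min\{1,v\}$.

**Step 3: Case II.** Take $a_j=\varepsilon_j/(2\tau\sqrt k)$ with independent signs. By type 2, $\Pr(\Sigma\notin A)\le1/4$. For large $k$, the central limit theorem gives $|\Sigma_i-\bar\Sigma_i|\ge\sqrt v/(20\tau)$ with probability at least $0.9$, for each of the finitely many $(M,i)$.

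Thus $|\widehat\Sigma_i-\Sigma_i|\ge\sqrt v/(40\tau)$ with probability at least $0.45$. With probability at least $0.2$, this occurs together with $\Sigma\in A$. The learner's worst-case risk on $A$ is therefore at least $0.2\,\mathbb E\min\{1,v/(40\tau)^2\}$. □

**Lemma C.2.** Let $A\ni0$ be convex, and let $\epsilon>0$ satisfy $\epsilon^2\ge5120\,C_1\mathcal R_m^\zeta(A)$. There is a set $E\subseteq[n]$ with $|E|\le\epsilon^2n$ and the following property. If a finite $\mathcal P\subseteq A$ has $\rho$-diameter at most $4\epsilon$, and its distinct elements satisfy $\rho(1_{E^c}(f-f'))>\epsilon/2$, then $\log|\mathcal P|\le160m\epsilon^2$.

*Proof.* **Step 1: Choose $E$.** For finite $\mathcal P\subseteq A$, let $v_{\mathcal P}$ be the function in Lemma C.1 for $X$ uniform on $\mathcal P$. That lemma also applies to finite mixtures of these functions, with $W$ revealing $\mathcal P$. By the minimax theorem, there is a function $t(M,i)\in[0,1]$ such that

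$$\mathbb E\big[t+(1-t)v_{\mathcal P}\big]\le\epsilon^2/5120\qquad\text{for every }\mathcal P.$$

Let $E=\{i:\mathbb E[t\mid\mathbf i=i]>1/5120\}$. Markov's inequality gives $|E|\le\epsilon^2n$.

**Step 2: Decode.** Let $\mathcal P$ be as in the statement, with $|\mathcal P|\ge2$. Fix $z\in\mathcal P$, draw $X$ uniformly from $\mathcal P$, and observe $(X+\zeta)_S$. For each $i\in[n]$, choose a uniform $m$-subset $M_i$ of $S\setminus\{i\}$. Unconditionally, it is a uniform $m$-subset of $[n]\setminus\{i\}$.

With probability $t(M_i,i)$ set $\widehat X_i=z_i$. Otherwise use a replica based on $M_i$. Then

$$\mathbb E\rho\big(1_{E^c}(\widehat X-X)\big)^2\le(1+16)\epsilon^2/5120\le\epsilon^2/160.$$

The distance is at most $\epsilon/4$ with probability at least $0.9$, in which case it identifies $X$. Fano's inequality and (A.1) give

$$0.4\log|\mathcal P|\le0.9\log|\mathcal P|-0.33\le\mathcal I(X;\zeta)\le32(m+1)\epsilon^2.$$

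Since $m+1\le2m$, the claim follows. □

**Lemma C.3.** In both cases, $r_\alpha(\mathcal F,m)\le C\sup_{w\in[0,1]^n}\mathcal R_m^\zeta(w\mathcal F/2)$.

*Proof.* Let $\epsilon^2$ exceed $5120\,C_1$ times this supremum. Fix a polytope $A\subseteq\mathcal F/2$. For $0<t\le1$, define

$$\Pi(t)=\min_{w\in\{1,1/2,1/4,\dots\}^n}\big\{\Phi_\epsilon(twA)+mP_n\log_2(1/w)\big\}.$$

The minimum exists because each sublevel set of the penalty is finite.

**Step 1: One doubling.** Let $w$ attain $\Pi(t/2)$, and let $E$ come from Lemma C.2 for $tw\mathcal F/2$. Put $w'=2^{-12}w$ on $E$ and $w'=w$ elsewhere.

A largest separated subset of $twA/2$ divides $A$ into cells on which $\rho(tw(f-f'))\le4\epsilon$. Within a cell, (2.1) gives $\rho(1_Etw'(f-f'))\le\epsilon/2$. So $\rho(tw'(f-f'))>\epsilon$ implies $\rho(1_{E^c}tw(f-f'))>\epsilon/2$. Lemma C.2 yields $\Phi_\epsilon(tw'A)\le\Phi_\epsilon(twA/2)+160m\epsilon^2$. The penalty grows by at most $12m\epsilon^2$, and therefore

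$$\Pi(t)\le\Pi(t/2)+172m\epsilon^2.\tag{C.1}$$

**Step 2: Few points are reweighted.** Now let $w$ attain $\Pi(1)$, and put $J=\{i:w_i=1\}$. Use $\min\{2w,1\}$ as a candidate for $\Pi(1/2)$. Its packing term is at most $\Phi_\epsilon(wA)$, and its penalty is smaller by $m|J^c|/n$. By (C.1), $|J^c|/n\le172\epsilon^2$.

**Step 3: Entropy on $J$.** Using $w$ as a candidate for $\Pi(2^{-34})$ gives

$$\Phi_\epsilon(wA)-\Phi_\epsilon(2^{-34}wA)\le\Pi(1)-\Pi(2^{-34})\le Cm\epsilon^2.$$

Apply Lemma A.1(2) to $wA$ with $a=2^{34}$, and multiply the inclusion by $2\cdot1_J$. Lemma A.1(3), at radius $8\epsilon$, then gives $H(2\cdot1_JA,48\epsilon)\le C'm\epsilon^2$.

**Step 4: Remove the polytope.** Suppose every $J$ with $|J^c|/n\le172\epsilon^2$ had $H(1_J\mathcal F,48\epsilon)>C'm\epsilon^2$. Each of these finitely many inequalities is witnessed by a finite subset of $\mathcal F$. Taking $2A$ to be the convex hull of their union contradicts Steps 2 and 3. Hence $r_\alpha\le C\epsilon^2$. □

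### C.2 Information in the leading terms

Let $\nu$ be standard Gaussian or have polynomial tails. For finitely supported $h\in\mathcal F/2$, form $\Theta\in\mathcal F$ as in Lemma B.1, and put $D=(h^{(0)},\dots,h^{(\kappa-1)})$. Given $D$, the vector $\Theta$ is a translate of a copy of $\Theta/\Lambda$. For any weights $w$ and noise $\eta$ with finite informations, the chain rule gives

$$\mathcal I(w\Theta;\eta)-\mathcal I(w\Theta/\Lambda;\eta)=\mathbb E_S\,I\big(D;(w\Theta+\eta)_S\big).\tag{C.2}$$

Define

$$\Psi^\nu=\frac1{m+1}\sup_h\mathbb E_S\,I\big(D;(\Theta+\xi)_S\big).$$

**Lemma C.4.** For every $w\in[0,1]^n$ and either auxiliary noise, $\mathcal R_m^\zeta(w\mathcal F/2)\le C\Psi^\nu$.

*Proof.* Let $\eta$ be the sum of $\zeta$, $w\xi$ and a standard Cauchy vector, all independent. Apply Lemma B.1 to $wh$ with $Z=0$. By (C.2),

$$c(m+1)\,b(wh;\zeta)\le c(m+1)\,b(wh;\eta)\le\mathbb E_S\,I\big(D;(w\Theta+N)_S\big).$$

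The vector $w\Theta+N$ equals $w(\Theta+\xi)$ plus independent noise. By data processing, the right side is at most $(m+1)\Psi^\nu$. The minimax theorem finishes the proof. □

**Lemma C.5.** Let $X$ be bounded, fix $S$, and put $Y=(sX+\xi)_S$. Let $\mu_i$ be the conditional law of $sX_i$ given $Y_{S\setminus i}$. There is a functional $\Gamma$, depending only on $\nu$, such that

$$s\frac{d}{ds}I(X;Y)=\sum_{i\in S}\mathbb E\,\Gamma(\mu_i).\tag{C.3}$$

For bounded $V\sim\mu$, put $b_\mu=\min_x\mathbb E\ell(V-x)$.

(1) Under polynomial tails, $\Gamma(\mu)\le C_Lb_\mu$.

(2) Under Gaussian noise, $\Gamma(\mu)=\mathbb E\operatorname{Var}(V\mid V+\xi)\le Cb_\mu\log(e/b_\mu)$.

*Proof.* Steps 1–3 assume polynomial tails.

**Step 1: Differentiate.** Let $p_\mu$ be the density of $V+\xi$. Put $\varsigma=-(\log p_\mu)'$ and $\Gamma(\mu)=\mathbb E[V\varsigma(V+\xi)]$. If $p_s$ is the density of $Y$, then $I(X;Y)$ equals $-\mathbb E\log p_s((sX+\xi)_S)$ up to a constant.

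By (3.1), the derivatives of $\log p_s(y)$ in $s$ and $y$ are bounded, so we may differentiate under the expectation. The partial derivative in $s$ has mean zero. The partial derivatives in $y$ give (C.3).

**Step 2: Two bounds.** Condition (3.1) implies

$$|\varsigma|\le L,\qquad|\log p_\mu(y+z)-\log p_\mu(y)|\le2L\log(1+|z|).$$

The function $g(v)=\int\varsigma(y)q(y-v)\,dy$ is $L^2$-Lipschitz, and $\mathbb Eg(V)=0$. Hence

$$\Gamma(\mu)=\operatorname{Cov}(V,g(V))\le L^2\operatorname{Var}V.\tag{C.4}$$

On $[z,2z]$ the density $q$ varies by a factor of at most $2^L$, so admissibility gives $|z|q(z)=O(|z|^{-1/2})$. Boundary terms therefore vanish in the following integrations by parts. Put $\chi(z)=1+zq'(z)/q(z)$, so that $|\chi|\le1+L$ and $\mathbb E\chi(\xi)=0$. Then

$$\mathbb E[(V+\xi)\varsigma(V+\xi)]=1,\qquad\beta_\mu(v):=\mathbb E[\xi\varsigma(v+\xi)]=\mathbb E[\chi(\xi)\log p_\mu(v+\xi)].$$

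Thus $\Gamma(\mu)=1-\mathbb E\beta_\mu(V)$. Subtracting $\log p_\mu(v)$ from the logarithm, and using $\log(1+|z|)\le|z|^{1/2}$, gives $|\beta_\mu|\le4L(1+L)$.

**Step 3: Separate near and far values.** Let $x$ attain $b_\mu$, and put $a=\Pr(|V-x|>1)$. If $a=1$, the bound on $\beta_\mu$ suffices. Otherwise write $\mu=(1-a)\mu'+a\mu''$, where $\mu'$ is the law given $|V-x|\le1$. Since $\mathbb E\chi(\xi)=0$,

$$\int|\beta_\mu-\beta_{\mu'}|\,d\mu'\le(1+L)\int p_{\mu'}\log\Big(1+\frac{a\,p_{\mu''}}{(1-a)p_{\mu'}}\Big)\le\frac{(1+L)a}{1-a}.$$

Consequently $\Gamma(\mu)\le(1-a)\Gamma(\mu')+C_La$. Applying (C.4) to $\mu'$ proves (1).

**Step 4: Gaussian noise.** Here (C.3), with $\Gamma$ as in (2), is the vector I-MMSE identity of Guo et al. (2005). Assume $b_\mu>0$, as the other case is trivial, and let $x$ attain it. Put $\theta=1+2\sqrt{\log(e/b_\mu)}$. Estimate $V$ by $x$ if $|V+\xi-x|\le\theta$, and by $V+\xi$ otherwise. Splitting on $|V-x|\le1$, the mean squared error is at most

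$$b_\mu+\mathbb E\xi^21_{\{|\xi|>\theta-1\}}+b_\mu\mathbb E(\theta+|\xi|)^2\le Cb_\mu\log(e/b_\mu).\qquad\square$$

### C.3 The lower bounds

*Proof of Theorem 4.2.* Lemmas C.3 and C.4 give $r_{1/2}\le C\Psi^\nu$, and $r_2\le C_\tau\Psi^\nu$ under type 2. By (C.2) and (C.3) with $X=\Theta$,

$$\Psi^\nu=\sup_h\int_{1/\Lambda}^1\mathbb E\,\Gamma(\mu_{\mathbf i})\,\frac{ds}s.\tag{C.5}$$

Since $s\Theta\in\mathcal F$, we have $\mathbb Eb_{\mu_{\mathbf i}}=b(s\Theta;\xi)\le\mathcal R_m^\nu(\mathcal F)$. Lemma C.5(1) now proves part (1). Lemma C.5(2) proves part (2), because $b\log(e/b)$ is increasing and concave on $[0,1]$.

For part (3), fix $(M,i)$. The estimators $Y_i$ and a replica based on $M$ show that $\mathbb E\Gamma(\mu_i)\le\min\{1,v(M,i)\}$, where $v$ is as in Case II of Lemma C.1 for $X=s\Theta$. That lemma bounds $\mathbb E\Gamma(\mu_{\mathbf i})$ by $C_\tau\mathcal R_m^{\mathrm G}(\mathcal F)$. □

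*Proof of Theorem 4.3.* Take $\nu$ to be Cauchy. It suffices to bound $\Psi^\nu$. Choose a uniform $k$-subset $S_0\subseteq S$, and reduce the noise scale on $S_0$ to $\delta<1$. By Cauchy stability, this can only increase the information about $D$. For fixed $(S,S_0)$, identities (C.2) and (C.3) still apply, after dividing the coordinates in $S_0$ by $\delta$.

In (C.3), each $i\in S_0$ contributes at most $C$. Each $i\in S\setminus S_0$ contributes at most $C$ times the capped Bayes risk of $s\Theta_i$ given the observations on $S_0$.

As $\delta\to0$, the upper limit of this risk is at most the Bayes risk with exact labels. Indeed, any measurable predictor can be approximated in probability by continuous ones. Averaged over $(S_0,i)$, the exact-label Bayes risk is at most $\mathcal R_k^0(\mathcal F)$. Integrating as in (C.5), with the reverse Fatou lemma, gives $\Psi^\nu\le C(k/m+\mathcal R_k^0(\mathcal F))$. □

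## D Proof of Theorem 4.4

**Step 1: Lower bound.** In the norm $\rho_2$, the set $1_J\mathcal F$ is an ellipsoid with squared semiaxes $\mu_0^2\lambda_j(\mathbf K_J/n)$. Given $\epsilon$, let $Q$ count the semiaxes of length at least $2\epsilon$. The ellipsoid contains a $Q$-dimensional ball of radius $2\epsilon$, so comparing volumes gives $H_2(1_J\mathcal F,\epsilon)\ge Q\log2$. Also $\mu_0^2\lambda_{Q+1}(\mathbf K_J/n)<4\epsilon^2$. Thus $s(\mathbf K)\le4r_2(\mathcal F,m)$, and Theorem 4.2(3) applies with $\tau=1$.

**Step 2: The learner.** We use a leave-one-out leverage argument in the manner of Forster & Warmuth (2002). Let $J,Q$ attain $s(\mathbf K)$. Let $V$ be the span of the top $\min\{Q,|J|\}$ eigenvectors of $\mathbf K_J$, extended by zero. For a test index $i$, put $S=\mathcal M\cup\{i\}$, and let $\mathbf T$ be the orthogonal projection of $\mathbb R^S$ onto the restriction of $V$. Flag $i$ if $i\notin J$ or $\mathbf T_{ii}>1/2$, and predict zero there. Otherwise predict

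$$\widehat f_i=\sum_{j\in\mathcal M}\frac{\mathbf T_{ij}y_j}{1-\mathbf T_{ii}}.$$

**Step 3: Its error.** Fix $S$ and put $g=(1_Jf)_S$. The entries $\mathbf T_{ij}$ vanish for $j\notin J$. For unflagged $i$,

$$(1-\mathbf T_{ii})(\widehat f_i-f_i)=(\mathbf Tg-g)_i+\sum_{j\ne i}\mathbf T_{ij}\xi_j.$$

The expected squared errors of the unflagged indices in $S$ sum to at most $4\|g-\mathbf Tg\|_2^2+4Q$. Since $\operatorname{tr}\mathbf T\le Q$, at most $2Q$ indices of $S\cap J$ are flagged.

Comparing $\mathbf Tg$ with the restriction of the full-sample projection of $1_Jf$ onto $V$ gives $\mathbb E_S\|g-\mathbf Tg\|_2^2\le(m+1)\mu_0^2\lambda_{Q+1}(\mathbf K_J/n)$. Averaging over $i\in S$ bounds the left side of (4.1) by

$$\frac{|J^c|}n+\frac{6Q}{m+1}+4\mu_0^2\lambda_{Q+1}(\mathbf K_J/n)\le6\,s(\mathbf K).$$

The loss in (4.1) dominates the capped loss, which completes the proof. □
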